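# THE RELAXED PROJECTION ALGORITHM FOR GRADIENT-LIKE VARIATIONAL INEQUALITIES AND ITS CRITICAL STEPSIZE EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Ke, He and Qin proved that their relaxed projection algorithm converges in finite dimensions for strongly monotone mappings under Slater's condition. We study bounded sequences of the same algorithm without monotonicity or Slater's condition. In finite dimensions, for continuous mappings and the same stepsizes, all cluster points are solutions whenever the projected vector field has a strict Lyapunov function whose values on the solution set contain no interval. In a Hilbert space, the whole sequence converges strongly for Lipschitz quasi-gradient mappings satisfying the Łojasiewicz and Palais–Smale conditions. This requires a constraint with subgradients bounded on bounded sets and an error bound of order $\nu$, normalizing factors bounded away from zero, and nonsummable stepsizes $O(k^{-\gamma})$ with $\gamma>(4\nu-2)/(4\nu-1)$. Examples in $\mathbb R^3$ show that this exponent is sharp for every $\nu\ge1$. Under Slater's condition it equals $2/3$.

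**Keywords.** Variational inequality; Relaxed projection; Nonmonotone mapping; Łojasiewicz inequality; Error bound.

## 1. Introduction

Let $c$ be a continuous convex function on a real Hilbert space $\mathcal H$, and suppose that $C=\{x:c(x)\le0\}$ is nonempty. Given $f:\mathcal H\to\mathcal H$, we look for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The solution set is denoted by $S$.

To avoid projecting onto $C$, Fukushima [2] projected onto the halfspace obtained by linearizing $c$ at the current iterate. Dong, Ke, He and Qin [1] linearized $c$ after the forward step instead. We state their method without its stopping test.

**Algorithm 1.1.** (Relaxed projection algorithm [1, Algorithm 4.1])

**Step 0:** Choose $x^0\in\mathcal H$ and put $k=0$.

**Step 1:** Compute $u^k=x^k-\tau_kf(x^k)$, pick $\xi_k\in\partial c(u^k)$, and form
$$T_k=\{u:c(u^k)+\langle\xi_k,u-u^k\rangle\le0\}.$$

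**Step 2:** Put $x^{k+1}=P_{T_k}(u^k)$, increase $k$ by one, and go to Step 1.

We use the stepsizes

$$\tau_k=\rho_k/\eta_k,\qquad \rho_k,\eta_k>0,\qquad \|f(x^k)\|\le\eta_k\le\max\{1,\|f(x^k)\|\}.\tag{1.2}$$

The rule of [1] is $\eta_k=\|f(x^k)\|$. (The norm is printed there with a square, but the proof of [1, Lemma 4.6] uses the first power.) The main result [1, Theorem 4.8] gives convergence in finite dimensions when $\rho_k\to0$ and $\sum\rho_k=\infty$. It assumes Slater's condition, a coercivity condition, and that $f$ is continuous and strongly monotone near $C$.

These assumptions have been weakened for several halfspace methods. Yang [3] treated weakly co-coercive mappings. Bello Cruz and Iusem [4] and Behling et al. [5] treated paramonotone mappings with square summable $\rho_k$. For strongly monotone mappings, Cegielski et al. [6] and Gibali et al. [7] allowed general cutters, so Slater's condition is already known to be unnecessary in that case. Other schemes use regularization [8] or a Minty oracle [9]. All these results rely on some monotonicity or on a Minty solution.

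For nonconvex minimization, Merchav and Sabach [10] obtained stationarity rates for a different method on simple bilevel problems. Lai and Song [11] proved convergence of bounded subgradient sequences of definable Lipschitz functions with stepsizes of order $1/k$. Neither result covers Algorithm 1.1.

In this paper we prove three results, which to our knowledge are new.

1. In finite dimensions, Slater's condition can be deleted and strong monotonicity can be replaced by a Lyapunov condition. All cluster points of a bounded sequence are then solutions (Theorem 4.3). This contains [1, Theorem 4.8].
2. For Lipschitz quasi-gradient mappings satisfying the Łojasiewicz and Palais–Smale conditions, bounded sequences converge strongly in $\mathcal H$, even if the solutions are not isolated (Theorem 4.6). We require $\partial c$ to be bounded on bounded sets, an error bound of order $\nu$, $\inf\eta_k>0$, $\sum\rho_k=\infty$, and $\rho_k=O(k^{-\gamma})$ with
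$$\gamma>\gamma_\nu:=\frac{4\nu-2}{4\nu-1}.$$
The class contains Lipschitz strongly monotone mappings and, in finite dimensions, gradients of arbitrary polynomials on semialgebraic sets.
3. For every $\nu\ge1$, the second result fails at $\gamma=\gamma_\nu$ (Theorem 5.1). In particular, square summability is not enough, even under Slater's condition.

Several of our tools are borrowed. The comparison with a projected dynamical system and the Lyapunov argument follow [12, 13], and identifying trajectories by integral inequalities is due to Bénilan [14]. The Moreau envelope was used as a Lyapunov function in [15]. Our quasi-gradient condition is a constrained analogue of the one in [16]. Time windows were combined with the Łojasiewicz inequality in [17, 18]. The exponent $2/3$ also occurs in [18], as a sufficient condition in the presence of random noise.

Section 2 lists the assumptions, and Section 3 explains the approach. Section 4 contains the convergence theorems, Section 5 the counterexamples, and Section 6 some applications.

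## 2. Preliminaries and Assumptions

We write $c^+=\max\{c,0\}$ and $C_\delta=\{x:\operatorname{dist}(x,C)<\delta\}$. The notation $\alpha\asymp\beta$ means that $\alpha/\beta$ lies between two positive constants.

For $x\in C$, let $N_C(x)$ be the normal cone, and let $v(x)$ be the projection of $-f(x)$ onto the tangent cone of $C$ at $x$. By Moreau's decomposition, $v(x)$ is the unique tangent vector such that

$$-f(x)=v(x)+n,\qquad n\in N_C(x),\qquad\langle v(x),n\rangle=0.\tag{2.1}$$

Thus $x\in S$ if and only if $v(x)=0$, or equivalently $0\in f(x)+N_C(x)$.

The following assumption is in force throughout. It holds automatically in finite dimensions.

**Assumption 2.1.** The operator $\partial c$ is bounded on bounded sets.

We keep the labels of [1] for these conditions:

**(A1)** $f$ is continuous on $C_\delta$ for some $\delta>0$.

**(A3)** There are $z\in C$, $\beta_0>0$ and a bounded set outside which $\langle f(x),x-z\rangle\ge\beta_0\|f(x)\|$.

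**(B1)** $\rho_k\to0$.  **(B2)** $\sum_k\rho_k=\infty$.

Condition (A3) only serves to guarantee boundedness. The strong monotonicity condition (A2) of [1] is replaced by the following.

**(L)** There is a $C^1$ function $V$ on an open set containing $C$ such that $\langle\nabla V(x),v(x)\rangle<0$ for all $x\in C\setminus S$, and $V(S)$ contains no interval of positive length.

For convergence of the whole sequence we use a quantitative condition. Let $\Phi$ be Fréchet differentiable on some $C_\delta$, and put $\partial_C\Phi(z)=\nabla\Phi(z)+N_C(z)$ for $z\in C$. A point $z$ is *critical* if $0\in\partial_C\Phi(z)$.

**(Q1)** (Quasi-gradient) The mappings $f$ and $\nabla\Phi$ are Lipschitz on bounded subsets of $C_\delta$. For each bounded $B\subset C$ there are $a,b>0$ such that, for all $z\in B$ and $p\in\partial_C\Phi(z)$, some $q\in f(z)+N_C(z)$ satisfies
$$\langle q,p\rangle\ge a\|p\|^2,\qquad\|q\|\le b\|p\|.$$

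**(Q2)** (Łojasiewicz) For each critical point $\bar z$ there are $\theta\in(1/2,1)$ and $\kappa>0$ such that $|\Phi(z)-\Phi(\bar z)|^\theta\le\kappa\|p\|$ for all $z\in C$ near $\bar z$ and all $p\in\partial_C\Phi(z)$.

**(Q3)** (Palais–Smale) Every bounded sequence $\{z_n\}\subset C$ with $\operatorname{dist}(0,\partial_C\Phi(z_n))\to0$ has a strongly convergent subsequence.

The exponent in (Q2) can always be increased. Condition (Q3) is automatic in finite dimensions.

**Definition 2.2.** The function $c$ has an *error bound of order* $\nu\ge1$ on a set $B$ if there is $\kappa>0$ with $\operatorname{dist}(x,C)^\nu\le\kappa c^+(x)$ for all $x\in B$.

Slater's condition $c(\hat x)<0$ gives an error bound of order $1$ on bounded sets. Indeed, if $c(x)>0$, then $x+t(\hat x-x)\in C$ for $t=c(x)/(c(x)-c(\hat x))$.

**Lemma 2.3.** *Let $\dim\mathcal H<\infty$.*

(i) [19, Theorem 3.1] *If $C$ is semialgebraic and $\Phi$ is semialgebraic and $C^1$, then* (Q2) *holds.*

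(ii) [20, Corollary 2.6.7] *If $c$ is semialgebraic, then it has an error bound of some order on each bounded set.*

**Lemma 2.4.** *Let $\theta\in(1/2,1)$, $\beta>0$ and $K>0$. Suppose that a nonincreasing sequence $A_m\ge0$ satisfies*
$$A_{m+1}\le K(A_m-A_{m+1})^{1/(2\theta)}+Km^{-\beta}\qquad(m\ge m_0\ge1).$$
*Then $A_m=O(m^{-\mu})$, where $\mu=\min\{\beta,1/(2\theta-1)\}$.*

*Proof.* Since $2\theta>1$, we can choose $B\ge A_{m_0}m_0^\mu$ with $2^{-\mu}B\ge K(\mu B)^{1/(2\theta)}+K$. Suppose that $A_m\le Bm^{-\mu}$ but $A_{m+1}>B(m+1)^{-\mu}$. Then $A_m-A_{m+1}\le\mu Bm^{-\mu-1}$. As $(\mu+1)/(2\theta)\ge\mu$ and $\beta\ge\mu$, we get
$$2^{-\mu}Bm^{-\mu}<A_{m+1}\le\big(K(\mu B)^{1/(2\theta)}+K\big)m^{-\mu},$$
a contradiction. The claim follows by induction. □

## 3. Motivations

Put $d_k=\|x^{k+1}-u^k\|$ and $D_k=\operatorname{dist}(x^k,C)$. Since $C\subset T_k$ and $\|u^k-x^k\|\le\rho_k$, every $z\in C$ satisfies

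$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|u^k-z\|^2-d_k^2\\&\le\|x^k-z\|^2-2\tau_k\langle f(x^k),x^k-z\rangle+\rho_k^2-d_k^2.\end{aligned}\tag{3.1}$$

The usual analysis fixes a Minty solution $z$, that is, a point with $\langle f(x),x-z\rangle\ge0$ on $C$. No such point exists even for $f(x)=-x$ on the unit disc, where the whole boundary solves (1.1). But (3.1) holds for all feasible $z$, so we may vary $z$.

**Question 1.** Are the cluster points still solutions without monotonicity or Slater's condition?

**Question 2.** If the solutions form a continuum, which stepsizes make the whole sequence converge?

The disc suggests the answer to Question 2. A line separating the disc from a point at distance $D$ may be tilted by an angle of order $\sqrt D$. One iteration may therefore slide along the boundary by about $\rho_k\sqrt{D_k}$. An error bound of order $\nu$ allows $D_k$ to be of order $\rho_k^{1/(2\nu-1)}$, and the resulting series $\sum\rho_k^{1/\gamma_\nu}$ converges for $\rho_k=k^{-\gamma}$ exactly when $\gamma>\gamma_\nu$. This heuristic is not used in the proofs below.

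## 4. Convergence of the Relaxed Projection Algorithm

In this section, $\{x^k\}$ is generated by Algorithm 1.1 with (1.2) and arbitrary choices of $\xi_k$.

**Lemma 4.1.** *Assume* (B1).

(i) *If* (A3) *holds, then $\{x^k\}$ is bounded.*

(ii) *If $\{x^k\}$ is bounded, then for some $\Lambda>0$,*
$$c^+(x^k)\le\Lambda(d_k+\rho_k).\tag{4.1}$$

(iii) *If, in addition, $\dim\mathcal H<\infty$ or $c$ has an error bound on $\{x^k\}$, then $D_k\to0$ and $\|x^{k+1}-x^k\|\to0$.*

*Proof.* (i) Take $z$ and $\beta_0$ from (A3), and let $\rho_k\le2\beta_0$. If $x^k$ lies outside the bounded set in (A3), then
$$\|x^{k+1}-z\|^2\le\|u^k-z\|^2\le\|x^k-z\|^2-\tau_k\|f(x^k)\|(2\beta_0-\rho_k)\le\|x^k-z\|^2.$$
Otherwise $\|x^{k+1}-z\|\le\|x^k-z\|+\rho_k$, which is bounded uniformly in $k$.

(ii) Let $\Lambda$ bound $\partial c$ on a ball containing all $x^k$ and $u^k$. From $x^{k+1}\in T_k$ we get $c(u^k)\le\Lambda d_k$. Also $c(x^k)\le c(u^k)+\Lambda\rho_k$.

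(iii) By (3.1), $D_{k+1}^2\le(D_k+\rho_k)^2-d_k^2$. Fix $\varepsilon>0$. By compactness or by the error bound, there is $\kappa_\varepsilon>0$ such that $D_k\ge\varepsilon$ implies $c(x^k)\ge\kappa_\varepsilon$. For large $k$, (4.1) therefore gives
$$D_k\ge\varepsilon\ \Longrightarrow\ D_{k+1}^2\le D_k^2-\frac{\kappa_\varepsilon^2}{2\Lambda^2}.$$
If $D_k<\varepsilon$, then $D_{k+1}<\varepsilon+\rho_k$. Hence $\limsup D_k\le\varepsilon$. Finally, $\|x^{k+1}-x^k\|\le d_k+\rho_k\le D_k+2\rho_k$. □

### 4.1. Cluster points

Suppose that $\dim\mathcal H<\infty$, that (A1), (B1) and (B2) hold, and that $\{x^k\}$ is bounded. By Lemma 4.1, its set $\Omega$ of cluster points lies in $C$. Thus $M=\sup_k\|f(x^k)\|$ is finite by (A1), and $\sigma_k=\sum_{j<k}\tau_j\to\infty$. For $\sigma_k\le t<\sigma_{k+1}$, define
$$k(t)=k,\qquad X(t)=x^k-(t-\sigma_k)f(x^k).$$
Since $\|X(t)-x^{k(t)}\|\le\rho_{k(t)}$, the set of cluster points of $X(t)$ as $t\to\infty$ is also $\Omega$.

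**Lemma 4.2.** *Under these assumptions, every sequence $s_n\to\infty$ has a subsequence along which $X(s_n+\cdot)$ converges, uniformly on compact subsets of $[0,\infty)$, to a Lipschitz curve $y:[0,\infty)\to\Omega$ with $y'=v(y)$ almost everywhere.*

*Proof.* The path $X$ moves from $x^k$ to $u^k$ with speed at most $M$, and then jumps to $x^{k+1}$. By (3.1), a jump does not increase the distance to any $z\in C$. Hence, for $s\le t$,
$$\|X(t)-z\|\le\|X(s)-z\|+M(t-s),$$
$$\|X(t)-z\|^2-\|X(s)-z\|^2\le-2\int_s^t\langle f(x^{k(r)}),X(r)-z\rangle\,dr.\tag{4.2}$$
Taking $z=P_CX(s)$ in the first inequality gives
$$\|X(t)-X(s)\|\le2\operatorname{dist}(X(s),C)+M(t-s).$$

Choose a subsequence along which $X(s_n+t)$ converges for all rational $t\ge0$. Since $\operatorname{dist}(X(s),C)\to0$, the last estimate gives locally uniform convergence to an $M$-Lipschitz curve $y$ in $\Omega$.

By (A1) and dominated convergence, (4.2) passes to the limit, with integrand $\langle f(y(r)),y(r)-z\rangle$. At each $t>0$ where $y$ is differentiable, we obtain
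$$\langle y'(t)+f(y(t)),y(t)-z\rangle\le0\quad\text{for all }z\in C.$$
So $n=-y'(t)-f(y(t))$ belongs to $N_C(y(t))$. Both $y'(t)$ and $-y'(t)$ are tangent to $C$, whence $\langle y'(t),n\rangle=0$. By (2.1), $y'(t)=v(y(t))$. □

We can now answer Question 1.

**Theorem 4.3.** *Let $\dim\mathcal H<\infty$, and assume* (A1), (L), (B1) *and* (B2). *Suppose that $\{x^k\}$ is bounded, which is the case under* (A3). *Then every cluster point of $\{x^k\}$ solves* (1.1). *If $S$ is totally disconnected, in particular if it is finite, then $\{x^k\}$ converges to a solution.*

*Proof.* Let $y$ be a curve from Lemma 4.2. By (L), $V\circ y$ is nonincreasing. Since $S$ is closed, $V\circ y$ can be constant only if $y(0)\in S$.

We claim that $V(X(t))$ converges. If not, choose $\ell<\ell'$ strictly between its lower and upper limits, with $\ell\notin V(S)$. There are times $s_n<s_n'$ tending to infinity such that
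$$V(X(s_n))\le\ell,\qquad V(X(s_n'))\ge\ell',\qquad V(X(t))>\ell\ \text{ for }s_n+1/n\le t\le s_n'.$$
Pass to a subsequence as in Lemma 4.2, with limit $y$. Then $V(y(t))\le V(y(0))\le\ell$ for all $t\ge0$. By locally uniform convergence, $s_n'-s_n\to\infty$. It follows that $V(y(t))\ge\ell$ for $t>0$. Thus $V\circ y\equiv\ell$ and $y(0)\in S$, contrary to the choice of $\ell$.

Consequently, $V$ is constant on $\Omega$. Each point of $\Omega$ is the initial point of a curve from Lemma 4.2, and that curve stays in $\Omega$. Hence $\Omega\subset S$.

Finally, the cluster set of a bounded sequence with $\|x^{k+1}-x^k\|\to0$ is connected, by Ostrowski's theorem. This gives the last assertion. □

Recall that $f$ is *paramonotone* on $C$ if it is monotone there and $\langle f(x)-f(z),x-z\rangle=0$ implies $f(x)=f(z)$ for $x,z\in C$.

**Corollary 4.4.** *If $f$ is continuous and paramonotone on $C$ and $S\ne\emptyset$, then* (L) *holds. In particular, Theorem 4.3 contains* [1, Theorem 4.8].

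*Proof.* The set $S$ is closed and convex [21]. Take $V=\frac12\operatorname{dist}(\cdot,S)^2$. For $x\in C$ and $z=P_Sx$, (2.1) gives
$$\langle\nabla V(x),v(x)\rangle\le-\langle f(x),x-z\rangle\le-\langle f(z),x-z\rangle\le0.$$
If equality holds throughout, then $f(x)=f(z)$ and $\langle f(z),x-z\rangle=0$, so $x\in S$. A continuous strongly monotone mapping is paramonotone and has exactly one solution [21]. □

### 4.2. Convergence of the whole sequence

Gradient mappings satisfy the inequalities in (Q1) with $q=p$. We first show that the quasi-gradient class also contains strongly monotone mappings that are not gradients.

**Lemma 4.5.** *If $f$ is $L$-Lipschitz on $C_\delta$ and $\alpha$-strongly monotone on $C$, then* (Q1)–(Q3) *hold.*

*Proof.* Let $x^*$ be the solution. Put $\varkappa=\alpha/L^2$ and
$$\Phi(z)=\varkappa\langle f(x^*),z-x^*\rangle+\tfrac12\|z-x^*\|^2.$$
Each $p\in\partial_C\Phi(z)$ has the form $p=\varkappa m+h$, where $h=z-x^*$, $m=f(x^*)+n$ and $n\in N_C(z)$. As $\langle m,h\rangle\ge0$, we have $\|p\|^2\asymp\|m\|^2+\|h\|^2$.

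Take $q=f(z)+n=m+f(z)-f(x^*)$. Then $\|q\|\le\|m\|+L\|h\|$ and
$$\langle q,p\rangle\ge\varkappa\|m\|^2-\varkappa L\|m\|\|h\|+\alpha\|h\|^2\ge\tfrac\varkappa2\|m\|^2+\tfrac\alpha2\|h\|^2.$$
This proves (Q1). The inequalities $\|h\|\le\|p\|$ and $0\le\Phi(z)-\Phi(x^*)\le\langle p,h\rangle\le\|p\|^2$ give (Q2) and (Q3). □

Put $t_k=\sum_{j<k}\rho_j$ and $r=2\nu/(2\nu-1)\in(1,2]$.

**Theorem 4.6.** *Let $\mathcal H$ be a real Hilbert space, and assume* (Q1)–(Q3). *Suppose that $\{x^k\}$ is bounded, that $\inf_k\eta_k>0$, and that $c$ has an error bound of order $\nu$ on $\{x^k\}$. If* (B2) *holds and*
$$\rho_k=O(k^{-\gamma})\quad\text{for some }\gamma\in(\gamma_\nu,1),$$
*then $\{x^k\}$ converges strongly to a solution $\bar x$ of* (1.1). *Moreover, if $\theta$ is an exponent in* (Q2) *at $\bar x$, then*
$$\|x^k-\bar x\|=O\big(t_k^{-(\mu-1)/2}\big),\qquad\mu=\min\Big\{\frac{\gamma r-1}{1-\gamma},\frac1{2\theta-1}\Big\}>1.$$

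*Proof.* Put $\beta=(\gamma r-1)/(1-\gamma)$. The condition $\gamma>\gamma_\nu$ is equivalent to $\beta>1$. Since $t_k=O(k^{1-\gamma})$,
$$R_k:=\sum_{j\ge k}\rho_j^r=O(k^{1-\gamma r})=O(t_k^{-\beta}).\tag{4.3}$$
By Lemma 4.1, we may restrict attention to indices for which $D_k<\min\{1,\delta\}$ and $\rho_k\le1/2$. The letter $K$ denotes constants independent of the indices.

*Step 1: Feasible comparison points.* Choose a closed ball $B$ containing the balls of radius $2$ about all the points $P_Cx^k$, and put $C_0=C\cap B$. On $C_0\cup\{x^k\}$, let $L$ be a Lipschitz constant and $M$ a norm bound for both $f$ and $\nabla\Phi$. Note that $\tau_k\asymp\rho_k$.

Take $a,b$ from (Q1) for $C_0$, and fix $\lambda>0$ with $\lambda L<\min\{1,a\}$ and $\lambda M\le1$. Define
$$W_k=\min_{z\in C_0}\Big\{\Phi(z)+\frac1{2\lambda}\|x^k-z\|^2\Big\}.$$
The function in braces is continuous and strongly convex on $C_0$. Let $z^k$ be its minimizer, and put $g_k=\|x^k-z^k\|$.

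We have $z^k=P_{C_0}(x^k-\lambda\nabla\Phi(z^k))$ and $P_{C_0}x^k=P_Cx^k$. Hence $\|z^k-P_Cx^k\|\le1$. Therefore $g_k\le2$, $z^k$ is interior to $B$, and
$$p^k:=(x^k-z^k)/\lambda\in\partial_C\Phi(z^k).$$
By (Q1), there is $q^k=f(z^k)+n^k$, with $n^k\in N_C(z^k)$, such that
$$\langle q^k,x^k-z^k\rangle\ge(a/\lambda)g_k^2,\qquad\|q^k\|\le(b/\lambda)g_k.\tag{4.4}$$

In particular, $\|n^k\|\le M_1:=M+2b/\lambda$. For any indices $i$ and $k$,
$$\langle n^i,x^k-z^i\rangle\le\langle n^i,x^k-P_Cx^k\rangle\le M_1D_k,$$
and consequently
$$\langle f(x^k),x^k-z^i\rangle\ge\langle q^i,x^k-z^i\rangle-L\|x^k-z^i\|^2-M_1D_k.$$
The error bound, (4.1), and Young's inequality with exponents $2\nu$ and $r$ give
$$2M_1\tau_kD_k\le K\rho_k(d_k+\rho_k)^{1/\nu}\le\tfrac12(d_k+\rho_k)^2+K\rho_k^r\le d_k^2+K\rho_k^r.$$
Substituting these two estimates into (3.1), we obtain
$$\|x^{k+1}-z^i\|^2\le(1+2L\tau_k)\|x^k-z^i\|^2-2\tau_k\langle q^i,x^k-z^i\rangle+K\rho_k^r.\tag{4.5}$$

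*Step 2: Descent.* Take $i=k$ in (4.5), and use $z^k$ as a competitor in $W_{k+1}$. By (4.4) and $a/\lambda>L$, there is $a_1>0$ with
$$W_{k+1}\le W_k-a_1\rho_kg_k^2+K\rho_k^r.$$
As $\{W_k\}$ is bounded below, it converges to some $W^*$, and
$$a_1\sum_{j\ge k}\rho_jg_j^2\le W_k-W^*+KR_k.\tag{4.6}$$

For large integers $m$, let $I_m=\{k:m\le t_k<m+1\}$. Then $\sum_{k\in I_m}\rho_k\ge1/2$. Choose $i_m\in I_m$ minimizing $g_k$ over $I_m$, and put
$$G_m=g_{i_m},\qquad\omega_m=G_m^2+\sum_{k\in I_m}\rho_k^r,\qquad A_m=\sum_{l\ge m}\omega_l.$$
We have $G_m^2\le2\sum_{k\in I_m}\rho_kg_k^2$. Applying (4.6) and (4.3) at $k=i_m$ yields
$$A_{m+1}\le K\big(|W_{i_m}-W^*|+m^{-\beta}\big).\tag{4.7}$$
In particular, $G_m\to0$.

*Step 3: The Łojasiewicz inequality.* Since $p^{i_m}\to0$, (Q3) shows that $\{z^{i_m}\}$ is relatively compact. Its cluster points form a compact set of critical points. On this set $\Phi=W^*$, because $W_{i_m}=\Phi(z^{i_m})+G_m^2/(2\lambda)$.

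Cover the set by finitely many neighborhoods from (Q2), and let $\theta$ be the largest of their exponents. For large $m$,
$$|W_{i_m}-W^*|\le KG_m^{1/\theta}+\frac{G_m^2}{2\lambda}\le K\omega_m^{1/(2\theta)}.$$
Since $\omega_m=A_m-A_{m+1}$, (4.7) and Lemma 2.4 give $A_m=O(m^{-\mu})$ with $\mu=\min\{\beta,1/(2\theta-1)\}>1$. The Cauchy–Schwarz inequality on dyadic blocks now gives
$$\sum_{l\ge m}\sqrt{\omega_l}\le\sum_{j\ge0}\big(2^jm\,A_{2^jm}\big)^{1/2}=O\big(m^{-(\mu-1)/2}\big).\tag{4.8}$$

*Step 4: Displacements.* Take $i=i_m$ in (4.5), and put $h_k=\|x^k-z^{i_m}\|$. By (4.4),
$$h_{k+1}^2\le(1+K\rho_k)h_k^2+K\rho_kG_m^2+K\rho_k^r,\qquad h_{i_m}=G_m.$$
For $k\in I_{m+1}$ we have $t_k-t_{i_m}\le2$. Iterating the inequality gives $h_k^2\le K(\omega_m+\omega_{m+1})$, and so
$$\|x^k-x^{i_m}\|\le K\big(\sqrt{\omega_m}+\sqrt{\omega_{m+1}}\big)\qquad(k\in I_{m+1}).$$
By (4.8), $\{x^{i_m}\}$ is a Cauchy sequence. If $\bar x$ is its limit, the same estimates give $\|x^k-\bar x\|=O(m^{-(\mu-1)/2})$ for all $k\in I_{m+1}$.

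Finally, $z^{i_m}\to\bar x$ and $q^{i_m}\to0$, so $0\in f(\bar x)+N_C(\bar x)$. The cluster set in Step 3 is now known to be $\{\bar x\}$. We may therefore take for $\theta$ any exponent valid at $\bar x$. □

**Remark 4.7.**

(i) The condition $\inf\eta_k>0$ always holds for $\eta_k=\max\{1,\|f(x^k)\|\}$. For the rule of [1], it holds when $\dim\mathcal H<\infty$ and $f$ has no zero on $C$. Theorem 4.3 does not need it.

(ii) The choice $\rho_k=1/(k+1)$ is admissible for every $\nu$, so $\nu$ need not be known. Under Slater's condition, $\rho_k=(k+1)^{-\gamma}$ is admissible for $2/3<\gamma\le1$.

(iii) The proofs use the halfspace only through (3.1) and (4.1). Fukushima's halfspace gives both, since it yields $c(x^k)\le\Lambda\|x^{k+1}-x^k\|$. Thus Theorems 4.3 and 4.6 also hold for his algorithm with the identity metric.

## 5. Sharpness of the Exponent

The next theorem completes the answer to Question 2 for stepsize bounds of power type.

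**Theorem 5.1.** *Let $\nu\ge1$. There are a convex function $c$ on $\mathbb R^3$, a mapping $f$, and a sequence generated by Algorithm 1.1 with $\eta_k=\|f(x^k)\|\ge1$, such that:*

(i) *$C$ is compact and semialgebraic, and $c$ has an error bound of order $\nu$ on every bounded set. If $\nu=1$, Slater's condition holds.*

(ii) *$f$ is the gradient of a quadratic form near $C$, and it satisfies* (A1), (A3) *and* (Q1)–(Q3).

(iii) *$\rho_k\asymp(k+1)^{-\gamma_\nu}$.*

(iv) *$\{x^k\}$ is bounded, and its cluster points fill a circle.*

*Proof.* We make the level curves of $c$ polygonal near a circle, with different orientations at different levels. The stepsizes then select a polygon that pushes the iterate forward.

Write points of $\mathbb R^3$ as $(y,\zeta)\in\mathbb R^2\times\mathbb R$. Let $\varepsilon\in(0,1)$ be a small parameter. Until it is fixed in Step 2, implied constants depend only on $\nu$.

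*Step 1: The problem.* For $i\ge1$, put
$$s_i=2^{-i},\qquad\varepsilon_i=\varepsilon s_i^{\nu-1}(1+1/i),\qquad\varepsilon_\infty=\lim_i\varepsilon_i.$$
Thus $\varepsilon_\infty=\varepsilon$ if $\nu=1$, and $\varepsilon_\infty=0$ otherwise.

Let $h$ be the convex function on $\mathbb R$ with $h(0)=0$ whose slope is $\varepsilon_\infty$ on $(-\infty,0]$, $\varepsilon_i$ on $[s_{i+1},s_i]$, and $\varepsilon_1$ on $[s_1,\infty)$. Then $h(s)\asymp\varepsilon s^\nu$ for $0<s\le1/2$. Let $\ell_i\le h$ be the affine function that agrees with $h$ on $[s_{i+1},s_i]$. We have
$$\ell_l(s)-\ell_{l+1}(s)=(\varepsilon_l-\varepsilon_{l+1})(s-s_{l+1}),\qquad\varepsilon_l-\varepsilon_{l+1}\ge\frac{\varepsilon s_l^{\nu-1}}{l(l+1)}.$$
By telescoping, there is $\kappa_0=\kappa_0(\nu)>0$ such that, for $s\in[s_{i+1},s_i]$,
$$\ell_i(s)-\ell_{i'}(s)\ge\kappa_0\varepsilon_is_i/i^2\tag{5.1}$$
whenever $|i'-i|\ge2$. At the midpoint $s=3s_i/4$, this holds for all $i'\ne i$.

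With $j=\lfloor i/3\rfloor$, put
$$a_i=\frac{\pi}{N(j+1)\lceil8^{j/2}\rceil}\asymp\frac{\sqrt{s_i}}{Ni}.$$
Fix the integer $N=N(\nu)$ so large that, for all $i$,
$$a_i\le\tfrac1{10},\qquad\varepsilon_ia_i^2<\min\{\kappa_0\varepsilon_is_i/i^2,\ h(s_{i+1})/2\}.\tag{5.2}$$

Let $\mathcal N_i$ be the finite set of unit vectors of $\mathbb R^2$ with polar angles $2a_i(l+i/3)$, $l\in\mathbb Z$. For $j\ge1$, the angles of $\mathcal N_{3j}\cup\mathcal N_{3j+1}\cup\mathcal N_{3j+2}$ form a grid with spacing $2a_{3j}/3$. Define
$$\Psi(y)=\sup_{i\ge1}\ \max_{n\in\mathcal N_i}\ell_i(\langle n,y\rangle-1),\qquad c(y,\zeta)=|\zeta|+\Psi(y).$$
These functions are convex, and $\Psi(y)\le h(\|y\|-1)$. Letting $i\to\infty$ shows that $\Psi(y)=\varepsilon_\infty(\|y\|-1)$ for $\|y\|\le1$.

If $\|y\|=1+s$ with $s\in[s_{i+1},s_i]$, then
$$\max_{n\in\mathcal N_i}\langle n,y\rangle\ge\|y\|\cos a_i\ge\|y\|-a_i^2.$$
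Hence (5.2) gives
$$h(s)/2\le\Psi(y)\le h(s).\tag{5.3}$$
By (5.1) and (5.2), the supremum is attained, and only at indices $i'$ with $|i'-i|\le1$. If $s=3s_i/4$, it is attained only at $i$.

By (5.3) and convexity along rays, $\Psi(y)$ is at least a positive multiple of $(\|y\|-1)^\nu$ on each bounded subset of $\{\|y\|\ge1\}$. It follows that
$$C=\{(y,\zeta):\|y\|\le1,\ |\zeta|\le\varepsilon_\infty(1-\|y\|)\}.$$
If $\nu=1$, then $c(0)<0$. If $\nu>1$, the error bound follows from $\Psi\ge0$ and $\operatorname{dist}((y,\zeta),C)\le|\zeta|+(\|y\|-1)^+$. This proves (i).

Put $\Phi(y,\zeta)=-\|y\|^2/2$. Let $f=\nabla\Phi$ on the ball of radius $3$ about the origin, and let $f(x)=x$ outside it. Then (ii) holds, with (Q2) given by Lemma 2.3.

*Step 2: One iteration.* Write $x^k=(y^k,\zeta_k)$, and start with $\|y^0\|=1$ and $\zeta_0=0$. The forward step gives $u^k=(w^k,\zeta_k)$, where $w^k$ has the direction of $y^k$ and $\|w^k\|=\|y^k\|+\rho_k$. We shall prescribe the levels $b_k=\|w^k\|-1$, keeping $0<b_k\le1/2$ and $b_{k+1}\ge b_k/2$.

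Choose $i'$ and $n\in\mathcal N_{i'}$ attaining $\Psi(w^k)$. Take $\xi_k=(\varepsilon_{i'}n,\operatorname{sgn}\zeta_k)$, where $\operatorname{sgn}0=1$. The projection formula gives
$$y^{k+1}=w^k-p_kn,\qquad p_k=\frac{\varepsilon_{i'}(|\zeta_k|+\Psi(w^k))}{1+\varepsilon_{i'}^2},\qquad|\zeta_{k+1}|\le\Psi(w^k)+\varepsilon_{i'}^2|\zeta_k|.$$

Let $K_0=K_0(\nu)$ satisfy $h(s)\le K_0\varepsilon s^\nu$ on $(0,1/2]$. If $2^{\nu+3}\varepsilon^2\le1$, then $\varepsilon_{i'}\le2\varepsilon$ and induction give
$$|\zeta_k|\le2^{\nu+1}K_0\varepsilon b_k^\nu.$$
With (5.3), this yields $p_k\asymp\varepsilon^2b_k^{2\nu-1}$. We now fix $\varepsilon$ so small that also $p_k\le b_k/2$.

Let $\varphi_k\in[-a_{i'},a_{i'}]$ be the signed angle from $n$ to $w^k$, and let $\vartheta_k\in\mathbb R$ be the accumulated polar angle of $y^k$. Since $|\varphi_k|\le1/10$ and $p_k\le1/4$,
$$1<\|w^k\|-p_k\le\|y^{k+1}\|\le\|w^k\|-p_k/2,$$
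$$\vartheta_{k+1}-\vartheta_k=\arctan\frac{p_k\sin\varphi_k}{\|w^k\|-p_k\cos\varphi_k}.\tag{5.4}$$
The increment (5.4) has the sign of $\varphi_k$, and its modulus is comparable to $p_k|\varphi_k|$.

Any next level with $|b_{k+1}-b_k|\le p_k/4$ satisfies $b_{k+1}\ge b_k/2$. It is produced by the stepsize
$$\rho_{k+1}=1+b_{k+1}-\|y^{k+1}\|\in[p_k/4,\,5p_k/4].\tag{5.5}$$

*Step 3: The stepsizes.* We proceed in stages $m=m_0,m_0+1,\dots$, where $m_0$ is large. Put
$$j(m)=\lfloor\tfrac23\log_2m\rfloor,\qquad\alpha_m=a_{3j(m)}\asymp\frac1{m\log m}.$$
Begin with $\rho_0=b_0=3s_{3j(m_0)}/4$.

At the start of stage $m$, choose $i\in\{3j(m),3j(m)+1,3j(m)+2\}$ and $n^*\in\mathcal N_i$ so that the angle from $n^*$ to the current $y^k$ lies in $[\alpha_m/12,3\alpha_m/4)$. This is possible because the grid spacing is $2\alpha_m/3$. The stage has two phases.

In the first phase, move $b_k$ monotonically to $3s_i/4$ by increments of size $p_k/4$, the last one possibly smaller. Since $j(m)-j(m-1)\in\{0,1\}$, throughout the stage we have
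$$b_k\asymp m^{-2},\qquad p_k\asymp m^{-(4\nu-2)},\qquad|\varphi_k|=O(\alpha_m).$$
The first phase therefore has $O(m^{4\nu-4})$ steps, over which $\sum p_k=O(m^{-2})$. By (5.4), it changes the angle by $O(m^{-2}\alpha_m)$. This is at most $\alpha_m/24$ if $m_0$ is large.

In the second phase, keep $b_k=3s_i/4$ until the angle has increased by at least $\alpha_m/12$ during this phase. Only the index $i$ is active. At each step, the angle from $n^*$ to $w^k$ lies in $[\alpha_m/24,7\alpha_m/8]$, so $n^*$ is the unique maximizer in $\mathcal N_i$. By (5.4), each step increases the angle by an amount comparable to $m^{-(4\nu-2)}\alpha_m$. Hence the number of steps in this phase is comparable to $m^{4\nu-2}$.

It follows that $k+1\asymp m^{4\nu-1}$ during stage $m$. By (5.5),
$$\rho_k\asymp m^{-(4\nu-2)}\asymp(k+1)^{-\gamma_\nu},$$
which proves (iii).

Stage $m$ increases the angle by at least $\alpha_m/24$, and $\sum_m\alpha_m=\infty$. On the other hand, $\vartheta_{k+1}-\vartheta_k\to0$, $\|y^k\|\to1$ and $\zeta_k\to0$. Thus the cluster set is the whole circle $\{\|y\|=1,\ \zeta=0\}$. □

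**Remark 5.2.** For $\nu=1$ we have $\rho_k\asymp(k+1)^{-2/3}$. Thus Slater's condition and the classical requirements $\sum\rho_k=\infty$, $\sum\rho_k^2<\infty$ do not ensure convergence, even for a quadratic objective.

## 6. Some Applications

In this section, all spaces are finite dimensional.

### 6.1. Nonconvex minimization and weighted potential games

Let $C=C_1\times\dots\times C_n$ in a product of Euclidean spaces, and let
$$f(x)=\big(w_1(x)\nabla_1\Phi(x),\dots,w_n(x)\nabla_n\Phi(x)\big),\tag{6.1}$$
where $\nabla\Phi$ and the weights $w_i>0$ are locally Lipschitz. For $n=1$ and $w_1=1$, Algorithm 1.1 is the relaxed gradient projection method of [1, Section 3]. For unequal weights, $f$ is in general neither monotone nor a gradient.

**Corollary 6.1.** *Let $f$ be given by* (6.1), *with $\Phi$ and $c$ semialgebraic. Let $\{x^k\}$ be a bounded sequence generated by Algorithm 1.1.*

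(i) *Under* (B1) *and* (B2), *all its cluster points solve* (1.1).

(ii) *If $\eta_k=\max\{1,\|f(x^k)\|\}$ and $\rho_k=1/(k+1)$, it converges to a solution. Under Slater's condition, the same holds for $\rho_k=(k+1)^{-\gamma}$ with $2/3<\gamma\le1$.*

*Proof.* The tangent and normal cones of $C$ are products. Hence $S$ is the set of critical points of $\Phi$, and (2.1) gives
$$\langle\nabla\Phi(x),v(x)\rangle=-\sum_i\|v_i(x)\|^2/w_i(x).$$
By Lemma 2.3, (Q2) holds. It shows that $\Phi$ is locally constant on $S$, so $\Phi(S)$ is countable. Thus (L) holds with $V=\Phi$, and Theorem 4.3 gives (i).

Condition (Q1) holds with $q=(w_i(z)p_i)_i$. Part (ii) now follows from Lemma 2.3(ii), Theorem 4.6 and Remark 4.7. □

For semialgebraic data, this removes both convexity of the objective and Slater's condition from [1, Corollary 4.10], with the stepsizes stated in (ii).

### 6.2. The split equality problem

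Let $c_1,c_2$ be semialgebraic convex functions, and let $A,B$ be linear operators. Suppose that the system
$$c_1(x)\le0,\qquad c_2(y)\le0,\qquad Ax=By$$
is consistent. The case $B=I$ is the split feasibility problem. The solution set is the level set $\{c\le0\}$ of
$$c(x,y)=\max\{c_1(x),c_2(y),\|Ax-By\|\}.$$
This function is nonnegative, so it never satisfies Slater's condition. Nevertheless, take $f=\nabla\Phi$ for any polynomial cost $\Phi$, together with $\eta_k=\max\{1,\|f(x^k)\|\}$ and $\rho_k=1/(k+1)$. By Corollary 6.1, every bounded sequence of Algorithm 1.1 converges to a solution of the system that is stationary for $\Phi$ on the solution set.

## 7. Concluding Remarks

One halfspace projection per iteration suffices for the gradient-like variational inequalities considered here, without monotonicity or Slater's condition. Under the assumptions of Theorem 4.6, nonsummable stepsizes of size $O(k^{-\gamma})$ guarantee convergence of the whole sequence exactly when $\gamma>(4\nu-2)/(4\nu-1)$.

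The counterexamples use stepsizes that are only comparable to a power of $k$, and a function $c$ with infinitely many pieces. We do not know whether exact power stepsizes, or a semialgebraic $c$, permit a smaller exponent. We also leave open whether the condition $\inf\eta_k>0$ can be removed from Theorem 4.6.
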